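# Inductive Learning of Horn Theories and Other Rule Bases under Arbitrary Masking

Claude

*Autonomous unpublished manuscript*

This paper determines which conjunctions of rules can be learned when an arbitrary process hides attributes. We use the two notions of success from the chapter *Inductive Learning from Partial Examples*, cited below as [ILPE], and state the classification in Section 1. Section 2 treats the languages that known methods already handle. Sections 3 and 4 give our main algorithm: Horn theories of bounded width and 2-CNF formulas are learnable in polynomial time for every fixed error, with no assumption on which of their attributes are hidden. In Section 5 we show, under a standard pseudorandomness assumption, that the degree of the polynomial must grow as the error shrinks. This gives a negative answer to the open problem of [ILPE] on read-once $k$-CNF. Finally, in Section 6, we show that every language outside Horn, dual Horn and 2-CNF is NP-hard to learn to a fixed error, whatever representation the learner uses.

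## 1 Rule languages and the classification.

A world consists of attributes $x\in\{0,1\}^n$, drawn from an unknown distribution, and a label $c(x)$, where $c$ belongs to a known class $\mathcal C$. A masking process hides some of the attributes, and possibly the label. Its choices may be random, and may depend on the entire world.

**Definition 1 (Cubes and conflicts)** The *cube* $Q$ of an observation is the set of points of $\{0,1\}^n$ that agree with its visible attributes. Its *dimension* is the number of hidden attributes. We call $(Q,b)$, where $b=c(x)$, an *example*, and say that it is *labeled* if $b$ is visible. A function $h:\{0,1\}^n\to\{0,1\}$ *abstains* on $Q$ if it takes both values there. It *conflicts* with $(Q,b)$ if it equals $1-b$ throughout $Q$.

**Definition 2 (The two learning tasks)** A learner receives independent observations and must succeed with probability $1-\delta$.

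- In *consistent learning*, it must find $h$ with $\Pr[\text{labeled, and } h \text{ conflicts}]\le\epsilon$. The masking process is arbitrary.
- In *bounded-concealment learning*, it must find $h$ with $\Pr[h\text{ conflicts}]\le\epsilon$. Here we assume that, for all $x$ and all $f\in\mathcal C$,
$$\Pr[\text{labeled, and } f\text{ conflicts}\mid x]\ \ge\ \eta\,\Pr[f\text{ conflicts}\mid x].\tag{1}$$

These are the tasks of Definitions 7.4 and 7.8 in [ILPE]. We allow any representation of $h$, and running times include the time to evaluate $h$ at a point. In bounds for the first task, read $\eta=1$. We take $n\ge2$ and $\epsilon\le1/2$.

A masking function can be drawn independently for each world, so every joint distribution of a point $x$ and a cube containing it comes from a masking process. To specify a learning problem, it therefore suffices to give a distribution on pairs $(Q,b)$ with which $c$ never conflicts. In our lower bounds all examples are labeled, so the two tasks coincide.

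**Definition 3 (Rule languages)** A *language* $\Gamma$ is a fixed finite set of Boolean relations. A *rule* applies a relation of $\Gamma$ to a tuple of attributes, possibly with repetitions. A *$\Gamma$-formula* is a set of rules, read as their conjunction, and $\mathcal C_\Gamma$ is the class of these formulas.

- $\Gamma$ is *simple* if its relations are all monotone increasing, or all monotone decreasing, or all terms (conjunctions of literals).
- $\Gamma$ is *Horn-like* if its relations are all closed under coordinatewise $\wedge$, or all closed under $\vee$, or all closed under ternary majority.

The three kinds of Horn-like language are those definable by Horn, dual Horn and 2-CNF formulas, respectively. Every simple language is Horn-like.

There are only polynomially many rules, so every $\mathcal C_\Gamma$ is efficiently learnable from complete examples by elimination. Masking separates the languages as follows.

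**Theorem 4 (Classification)** *The following hold for every language $\Gamma$ and for both learning tasks.*

1. *If $\Gamma$ is simple, then $\mathcal C_\Gamma$ is properly learnable in time $\mathrm{poly}(n,1/\epsilon,1/\eta,\log(1/\delta))$.*
2. *If $\Gamma$ is Horn-like but not simple, then $\mathcal C_\Gamma$ is learnable in time*
$$n^{O(\epsilon^{-1}\log^3(1/\epsilon))}\cdot\mathrm{poly}(1/\eta,\log(1/\delta)).$$
*If local pseudorandom generators exist (Assumption 13), it is not learnable in time $F(\epsilon)\,n^{O(1)}$ for any function $F$, even for read-once targets.*
3. *If $\Gamma$ is not Horn-like, then $\mathcal C_\Gamma$ is not learnable in polynomial time to error $\epsilon_0$ unless $\mathrm{NP}=\mathrm{RP}$, even when at most $s_0$ attributes are hidden per example. Here $\epsilon_0>0$ and $s_0$ are absolute constants.*

**Example 1:** The language $\{\neg x\vee\neg y\}$ is simple. Adding the unit relation $x$ moves it to the second case, which also contains $\{x\to y\}$, $\{x\ne y\}$ and $\{x\wedge y\to z\}$. The third case contains 3-CNF and $\{x\oplus y\oplus z=0\}$. Negating the label gives a corresponding classification for disjunctions, and so covers $k$-DNF.

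Theorem 4 combines Theorems 5, 12, 15 and 16 below.

## 2 Learning simple languages.

For a simple language, it suffices to eliminate rules one at a time.

**Theorem 5** *If $\Gamma$ is simple, then $\mathcal C_\Gamma$ is efficiently and properly learnable in both tasks.*

**Proof** It suffices to find a $\Gamma$-formula that conflicts with none of $m$ given labeled examples. Indeed, there are $2^{\mathrm{poly}(n)}$ formulas, so by a union bound a polynomial sample makes its probability of a labeled conflict at most $\eta\epsilon$. For the second task we then apply (1).

Suppose that the relations are increasing. Return the set of all rules that hold at the top point of every positive cube. This formula has a model in each positive cube. It contains every rule of $c$, so it does not conflict with a negative example either. The decreasing case is symmetric.

In the remaining case all relations are terms, and literals of both signs occur in satisfiable relations. By identifying arguments, we see that every term with literals of both signs is a $\Gamma$-formula. Likewise, if one nonempty term with literals of a single sign is a $\Gamma$-formula, then so is every term of that sign.

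If there is no positive example, return a contradiction. If there is no negative example, return the empty formula. Otherwise, let $J$ be the set of attributes hidden in all positive examples. For $a\in\{0,1\}^J$, let $h_a$ be the conjunction of $x_J=a$ with all literals outside $J$ that no positive example shows to be false. No $h_a$ conflicts with a positive example.

Try the first $m+3$ strings $a$, or all of them if there are fewer, and return an $h_a$ that is a $\Gamma$-formula without conflicts. Some $h_a$ contains every literal of $c$, and this one qualifies, so we succeed if all strings are tried. Otherwise, each negative example excludes at most one string, and only the two constant strings can fail to give a $\Gamma$-formula. So we succeed in that case too. □

## 3 Eliminating sets of rules.

Beyond simple languages, an example may show that some rule is wrong without showing which.

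**Example 2:** Let the rules be implications among *smoke*, *fire* and *alarm*. Consider a positive example with smoke, no alarm, and fire hidden. It is compatible with smoke $\to$ fire, and also with fire $\to$ alarm. Ordinary elimination keeps both rules, and their conjunction conflicts with the example.

Suppose that we record that the *pair* is impossible, and later see a negative example with smoke, fire and no alarm. If smoke $\to$ fire belonged to the target, no rule that could accompany it would explain this negative example. We may therefore discard smoke $\to$ fire.

We apply both kinds of inference to sets of up to $r$ rules, where $r$ will depend only on $\epsilon$.

**Definition 6 (Envelopes and quiet examples)** Let $\mathcal A$ be a family of sets of at most $r$ rules, closed under taking subsets. The *envelope* of $\tau\in\mathcal A$, for $|\tau|<r$, is the $\Gamma$-formula
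$$\tau^+=\{K:\ \tau\cup\{K\}\in\mathcal A\}.$$
A positive example *refutes* $\tau$ if $\tau$ conflicts with it. A negative example *refutes* $\tau$ if $|\tau|<r$ and $\tau^+$ conflicts with it. An example is *quiet* if it refutes no member of $\mathcal A$.

Enlarging $\tau$ can only remove rules from its envelope. Thus
$$\tau\subseteq\tau'\quad\Longrightarrow\quad\text{every model of }\tau^+\text{ is a model of }(\tau')^+.\tag{2}$$

> **Input:** A sample, a set $\mathcal K$ of rules, and a bound $r$.
>
> **begin**
> 1. Let $\mathcal A$ consist of all subsets of $\mathcal K$ of size at most $r$.
> 2. While a labeled example in the sample refutes some $\tau\in\mathcal A$, delete $\tau$ and its supersets from $\mathcal A$, and recompute the envelopes.
> 3. Return $\mathcal A$.
>
> **end**
>
> **Algorithm 1:** Set Elimination

Let $W=n^{O(r)}$ be the number of sets of at most $r$ rules. A set $\tau$ mentions $O(r)$ attributes, so we can test it against a positive cube by enumeration. We can test whether $\tau^+$ holds throughout a negative cube one rule at a time. Algorithm 1 therefore takes time $n^{O(r)}$ times the sample size, whatever the dimensions of the cubes.

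**Lemma 7** *(i) If $c\subseteq\mathcal K$, then Algorithm 1 returns a nonempty family.*

*(ii) Suppose that the sample has size at least $\frac{8W}{\eta\epsilon}(W+\ln\frac4\delta)$. With probability $1-\delta/4$, simultaneously for all $\mathcal K$, the returned family satisfies*
$$\Pr[\text{labeled and not quiet}]\le\epsilon/4,$$
*and, if (1) holds, also $\Pr[\text{not quiet}]\le\epsilon/4$.*

**Proof** (i) Suppose that $\mathcal A$ contains every subset of $c$ of size at most $r$, as it does initially. Any such subset $\tau$ holds on all models of $c$. If $|\tau|<r$, then $c\subseteq\tau^+$, so $\tau^+$ fails on all non-models of $c$. Hence $\tau$ is not refuted. No subset of $c$ is ever deleted, and in particular the empty set survives.

(ii) There are at most $2^W$ families. By a union bound, with probability $1-\delta/4$, every family for which all labeled examples in the sample are quiet satisfies
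$$\Pr[\text{labeled and not quiet}]\le\frac{\eta\epsilon}{8W}.$$
This gives the first claim.

The event that an example is not quiet is a union of at most $2W$ events of the form "$c(x)=b$ and $f$ conflicts," where $f$ is some $\tau$ or $\tau^+$. Each such $f$ is in $\mathcal C_\Gamma$. Averaging (1) over the $x$ with $c(x)=b$ bounds the probability of each event by $\epsilon/(8W)$. The second claim follows. □

The next lemma is a form of forward chaining. Fix an integer $s$. Call a cube *small* if its dimension is at most $s$, and *secure* if it is small and every member of $\mathcal A$ has a model in it.

**Lemma 8 (Extension)** *Suppose that the rules in $\mathcal K$ are closed under $\wedge$. Let $Q$ be secure, and let $\tau\in\mathcal A$ satisfy $|\tau|+s<r$. Then there is $\tau'\in\mathcal A$, with $\tau'\supseteq\tau$ and $|\tau'|\le|\tau|+s$, whose envelope has a model in $Q$.*

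**Proof** The models of $\tau$ in $Q$ form a nonempty set closed under $\wedge$, so there is a least one, $y$. If $y$ satisfies $\tau^+$, we are done. Otherwise, add to $\tau$ a rule of $\tau^+$ that $y$ violates. The new set is in $\mathcal A$, so it also has a least model in $Q$, and this lies strictly above $y$. We can move upward in $Q$ at most $s$ times. □

## 4 Learning Horn theories.

We must now turn $\mathcal A$ into one Boolean function. Lemma 8 supplies a plausible model in each secure cube, but different cubes may rely on incompatible sets of rules. If we accepted all these models, they might together fill a negative cube.

Instead, we accept a minimal model in each cube, and only when none of its upper neighbors in that cube has been accepted. We will show that if the accepted points fill a cube, then a *single* envelope holds on all of it. A negative example with that cube could not be quiet.

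Set
$$q=\lceil\log_2(32/\epsilon)\rceil,\qquad s=2q,\qquad L=\lceil16(s+2)/\epsilon\rceil,\qquad r=s^2L.$$
For Definition 9 and Lemma 10, assume that $\mathcal A$ is nonempty and that the rules in $\mathcal K$ are closed under $\wedge$. We write $|x|$ for the number of ones in $x$. An *upper neighbor* of $x$ is obtained by changing one 0 to 1, and a *lower neighbor* by changing one 1 to 0.

**Definition 9 (The selection rule)** Fix a shift $j\in\{0,\dots,L-1\}$.

- The *depth* of $x$ is $d(x)=(j-|x|)\bmod L$, taken in $\{0,\dots,L-1\}$.
- A point $x$ is a *candidate* if it satisfies $\tau^+$ for some $\tau\in\mathcal A$ with $|\tau|\le s+s^2d(x)$.
- The *representative* of a secure cube is its lexicographically first candidate.
- We put $h_j(x)=1$ if $x$ is the representative of some secure cube $Q$ such that either $d(x)=0$, or $h_j$ is 0 on every upper neighbor of $x$ in $Q$. Otherwise $h_j(x)=0$.
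- A cube is *interior* if it is small and its top point has depth at most $L-s-3$.

Every secure cube contains a candidate, by Lemma 8 applied to $\tau=\emptyset$. If $d(x)>0$, the upper neighbors of $x$ have depth $d(x)-1$, so $h_j$ is well defined by induction on depth. The definition ranges over all secure cubes, including those that never appeared in the sample.

**Lemma 10 (Selection)** *The function $h_j$ does not conflict with any quiet example whose cube is interior.*

**Proof** If $(Q,1)$ is such an example, then $Q$ is secure. Either its representative or an upper neighbor of the representative in $Q$ has value 1, so there is no conflict.

Now let $Q$ be interior, with $h_j=1$ throughout $Q$. We show that $(Q,0)$ is not quiet. Let $z$ be the top point of $Q$, and let $x^1,\dots,x^\ell$ be its lower neighbors in $Q$, where $\ell\le s$. Since $h_j(z)=1$, the point $z$ is a candidate. So it satisfies $\tau_0^+$ for some $\tau_0\in\mathcal A$ with $|\tau_0|\le s+s^2d(z)$.

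We construct $\tau_0\subseteq\tau_1\subseteq\dots\subseteq\tau_\ell$ in $\mathcal A$, adding at most $s$ rules at each step, so that $x^i$ satisfies $\tau_i^+$. All the sizes involved are at most
$$|\tau_0|+s\ell\ \le\ s+s^2(d(z)+1)\ <\ r.\tag{3}$$

Suppose that $\tau_{i-1}$ has been constructed. We have $h_j(x^i)=1$ and $d(x^i)=d(z)+1>0$. So $x^i$ represents a secure cube $Q_i$ in which all its upper neighbors have value 0. Since $h_j(z)=1$, we have $z\notin Q_i$. Thus $Q_i$ fixes to 0 the attribute on which $x^i$ and $z$ differ.

By Lemma 8, we can extend $\tau_{i-1}$ to a set $\tau_i$ whose envelope has a model $y\in Q_i$. Put
$$w=y\wedge z=y\wedge x^i.$$
The point $z$ satisfies $\tau_i^+$ by (2), so the first expression shows that $w$ satisfies $\tau_i^+$. The second shows that $w\in Q_i$ and $w\le x^i$.

Since $Q_i$ is small, $1\le|z|-|w|\le s+1$. Since $Q$ is interior, the depth does not wrap around between $z$ and $w$, and so $d(w)\ge d(z)+1$. By (3), $w$ is a candidate. But $x^i$ is the first candidate in $Q_i$ and $w\le x^i$, so $w=x^i$. This completes the step.

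By (2), the points $z,x^1,\dots,x^\ell$ all satisfy $\tau_\ell^+$. Every point of $Q$ is the coordinatewise conjunction of some of them. Hence $\tau_\ell^+$ holds throughout $Q$, and $(Q,0)$ refutes $\tau_\ell$. □

It remains to handle cubes that are not small. A sparse random change to $h_j$ will make it abstain on almost all of these, while rarely harming a small cube. Choose $j$, a matrix $U\in\mathbb F_2^{q\times n}$ and a vector $\beta\in\mathbb F_2^q$ uniformly and independently. Define $g$ by the first case that applies:
$$g(x)=\begin{cases}0&\text{if } d(x)=L-1,\\ 1&\text{if } d(x)=L-2,\\ b&\text{if } Ux+\beta=(b,\dots,b),\\ h_j(x)&\text{otherwise.}\end{cases}$$
Call a cube $Q$ *intact* if $g$ abstains on it, or if $Q$ is interior and $g=h_j$ on $Q$. Otherwise call it *spoiled*.

**Lemma 11** *For any fixed functions $h_0,\dots,h_{L-1}$, each cube is spoiled with probability at most $\epsilon/8$.*

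**Proof** Suppose that $Q$ is not small. The columns of $U$ at its hidden attributes fail to span $\mathbb F_2^q$ with probability at most $2^{q-s}=2^{-q}$. If they span it, choose points of $Q$ that $x\mapsto Ux+\beta$ sends to $0^q$ and to $1^q$, without reference to $j$. Each has depth at least $L-2$ with probability $2/L$. If neither does, $g$ abstains. The total probability of failure is at most $2^{-q}+4/L\le\epsilon/8$.

Suppose that $Q$ is small. It fails to be interior with probability $(s+2)/L\le\epsilon/16$. Fix a $j$ for which it is interior, so that all its points have depth at most $L-3$. For each value that $h_j$ takes on $Q$, choose one point with that value. At each of these at most two points, $g\ne h_j$ with probability $2^{-q}\le\epsilon/32$. If they are unchanged, then either $g$ abstains, or $g$ and $h_j$ are the same constant on $Q$. □

**Theorem 12 (Learnability of Horn-like Languages)** *If $\Gamma$ is Horn-like, then in both tasks $\mathcal C_\Gamma$ is learnable in time $n^{O(\epsilon^{-1}\log^3(1/\epsilon))}\cdot\mathrm{poly}(1/\eta,\log(1/\delta))$. Within the same bound, one can compute the hypothesis's prediction or abstention on any partial example.*

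**Proof** First let $\Gamma$ be closed under $\wedge$. Run Algorithm 1 with $\mathcal K$ the set of all rules, on a sample of the size given in Lemma 7. The family returned is nonempty.

By Lemma 11 and Markov's inequality, with probability at least $1/2$ a random triple $(j,U,\beta)$ spoils at most an $\epsilon/4$ fraction of the observations. Draw $\lceil\log_2(4/\delta)\rceil$ triples. Using fresh observations, estimate all their spoiled fractions to within $\epsilon/4$, with failure probability $\delta/4$. This requires no labels. Return the $g$ with the smallest estimate. With probability $1-\delta/2$, its spoiled fraction is at most $3\epsilon/4$.

By Lemma 10, an example with which $g$ conflicts either has a spoiled cube or is not quiet. Lemma 7(ii) now gives error at most $\epsilon$ in either task.

Evaluating $h_j$ at a point takes at most $(n+1)^L$ recursive calls. Each call examines at most $(n+1)^s$ small cubes, testing their points against at most $W$ sets and envelopes. This takes time $n^{O(r)}$ in total. A cube of dimension at least $L-1$ contains points of every depth, so $g$ abstains on it. Any other cube has fewer than $2^L$ points and can be enumerated. We can thus compute predictions and recognize spoiled cubes in time $n^{O(r)}$, where $r=O(\epsilon^{-1}\log^3(1/\epsilon))$.

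If $\Gamma$ is closed under $\vee$, exchange 0 and 1 in every attribute.

Finally, let $\Gamma$ be closed under majority. For a point $p$, let $\mathcal K_p$ be the set of rules that $p$ satisfies. Exchange 0 and 1 in the attributes where $p$ is 1, so that $p$ becomes the zero vector. The rules in $\mathcal K_p$ are then closed under $x\wedge y=\mathrm{maj}(x,y,\mathbf 0)$.

Run Algorithm 1 with $\mathcal K_p$ for every point $p$ of every small cube in the sample, labeled or not. If some run returns a nonempty family, continue as above in its coordinates. This is valid whether or not $p$ satisfies $c$, since Lemmas 7(ii), 8 and 10 do not assume that $c\subseteq\mathcal K$.

If no run returns a nonempty family, continue with $h_j\equiv0$ for every $j$. A conflict of $g$ then requires a spoiled cube or a small positive example. By Lemma 7(i), the sample contained no small positive example. If such examples have probability more than $\epsilon/4$, this happens with probability at most $\delta/4$. So the overall failure probability is at most $\delta$. □

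The hypothesis $g$ is generally not a $\Gamma$-formula, and we have assumed nothing about concealment with respect to it. Condition (1) was applied only to the formulas $\tau$ and $\tau^+$. Also, $g$ abstains by design on most observations that hide more than $s=O(\log(1/\epsilon))$ attributes. Both tasks permit this, and the lower bounds that follow hold against learners with the same freedom.

## 5 Non-learnability with a fixed exponent.

Could the running time in Theorem 12 be polynomial in $1/\epsilon$ as well? We show that it cannot, unless the language is simple. We use the main assumption of Daniely and Vardi (2021), which concerns the generator of Goldreich (2000).

**Assumption 13 (Local pseudorandom generators)** For every constant $\alpha>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Let $\sigma\in\{0,1\}^N$ be uniform, and let $S_1,\dots,S_{N^\alpha}$ be independent uniform $k$-tuples of distinct indices in $\{1,\dots,N\}$. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $P(\sigma_{S_1}),P(\sigma_{S_2}),\dots$ from uniform bits with advantage more than $1/3$.

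The reduction stores each bit of $\sigma$ in a choice between two rules.

**Lemma 14 (Switches)** *If $\Gamma$ is not simple, there are rules $G_0,G_1$ on a constant-size block of attributes $(t,y)$, neither repeating an attribute, such that:*

- *for some setting $y^*$ and both values of $a$, $G_a(t,y^*)$ holds exactly when $t=a$;*
- *some setting $\nu$ of the whole block satisfies both rules.*

**Proof** Say that a relation *forces* $a$ at a position if, for some setting of the other positions, it holds exactly when that position is $a$. A relation is increasing exactly when it never forces 0, and decreasing exactly when it never forces 1. So each value is forced by some relation of $\Gamma$.

Some $R\in\Gamma$ is not a term. It therefore depends on a position $i$ that is not constant over its tuples. Thus $R$ forces some value $a$ at $i$, and also contains a tuple with $1-a$ at $i$. Choose $R'\in\Gamma$ that forces $1-a$ at a position $i'$.

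Let $G_a$ be $R$ with $t$ in position $i$, and let $G_{1-a}$ be $R'$ with $t$ in position $i'$. Use distinct attributes in all other positions. The two forcing settings together give $y^*$. For $\nu$, set $t=1-a$, and use the tuple just mentioned for $R$ and the forcing setting for $R'$. □

A formula is *read-once* if no attribute occurs in it twice.

**Theorem 15 (Intractability of Efficient Learning)** *Suppose that Assumption 13 holds and that $\Gamma$ is not simple. Then there are no function $F$ and constant $\alpha$ such that read-once $\Gamma$-formulas can be consistently learned, with $\delta=1/20$, in time $F(\epsilon)n^\alpha$. This holds even when all examples are labeled.*

**Proof** Suppose that there is such a learner, where we may take $\alpha$ to be a positive integer. Take $k$ and $P$ from Assumption 13 for $N^{\alpha+1}$ output bits. The predicate $P$ cannot be constant. Set $\epsilon=2^{-k}/40$.

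Use $N$ disjoint blocks from Lemma 14, and let $c_\sigma$ apply $G_{\sigma_i}$ to block $i$. This is a read-once formula on $O(N)$ attributes. For $S=(i_1,\dots,i_k)$ and $u\in\{0,1\}^k$, let $x(S,u)$ set block $i_\ell$ to $(u_\ell,y^*)$ for each $\ell$, and every other block to $\nu$. Then
$$c_\sigma(x(S,u))=1\iff u=\sigma_S.$$

Convert a tuple $S$ and its bit $b$ into one of the following, each with probability $1/2$:

- the positive example with cube $\{x(S,u):u\in\{0,1\}^k\}$;
- the complete negative example $x(S,u)$, where $u$ is uniform subject to $P(u)\ne b$.

If $b=P(\sigma_S)$, then $c_\sigma$ conflicts with neither.

The distinguisher gives the learner examples made from all pairs but the last. For large $N$ there are enough of these. Given the hypothesis $h$ and the last tuple $S$, it looks for $u$ with $h(x(S,u))=1$ and guesses $P(u)$. It guesses 0 if there is no such $u$, or if a time bound is exceeded. It accepts if the guess equals the last bit.

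On uniform bits, it accepts with probability $1/2$. On the generator's output, $h$ has conflict probability at most $\epsilon$ with probability at least $19/20$. Call $S$ *bad* if $h$ accepts no $x(S,u)$, or accepts one with $P(u)\ne P(\sigma_S)$. A bad tuple produces a conflict with probability at least $2^{-k-1}$, so the bad tuples have probability at most $2^{k+1}\epsilon=1/20$. On all other tuples the guess is correct. The advantage is therefore at least $9/10-1/2>1/3$. □

Taking $\Gamma=\{x\to y\}$, we conclude that under Assumption 13, read-once $k$-CNF is not efficiently learnable in either task for any $k\ge2$.

## 6 Non-learnability at a fixed error.

For the remaining languages we obtain a stronger conclusion from a worst-case assumption. We need two known results.

For a finite set $I$, a function $\phi:\{0,1\}^I\to\{0,1\}$ is a *polymorphism* of $\Gamma$ if the following holds for each $R\in\Gamma$: whenever $z_1,\dots,z_k\in\{0,1\}^I$ satisfy $(z_1(u),\dots,z_k(u))\in R$ for all $u\in I$, we have $(\phi(z_1),\dots,\phi(z_k))\in R$. It is *idempotent* if $\phi(\mathbf 0)=0$ and $\phi(\mathbf 1)=1$.

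By the classification of Post (1941), a clone of idempotent Boolean operations that contains none of $\wedge$, $\vee$ and majority consists of sums modulo 2 of an odd number of arguments. Hence:

**(P)** *If $\Gamma$ is not Horn-like, all its idempotent polymorphisms are linear over $\mathbb F_2$.*

The second result is a form of the PCP theorem. Call a CNF formula *sparse* if each clause has two or three distinct variables, each variable occurs in at most five clauses, and any two variables share at most one clause.

**(G)** *For some $\gamma>0$, it is NP-hard to distinguish the following cases for a sparse formula: (a) some satisfying assignment makes at most two literals of each clause true; (b) every assignment violates at least a $\gamma$ fraction of the clauses.*

Indeed, Feige (1998) shows that for 3-CNF formulas with five occurrences per variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by $y_1\vee y_2\vee y_3$ and the three clauses $\neg y_i\vee\ell_i$, with new variables $y_i$. The result is sparse. A satisfying assignment extends with exactly one $y_i$ true in each group, and the violated fraction falls by at most a factor of four.

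**Theorem 16 (Intractability for Every Representation)** *There are absolute constants $\epsilon_0>0$ and $s_0$ with the following property. Let $\Gamma$ not be Horn-like. If $\mathcal C_\Gamma$ can be learned in polynomial time to error $\epsilon_0$, with $\delta=1/3$, from labeled examples of dimension at most $s_0$, then $\mathrm{NP}=\mathrm{RP}$.*

**Proof** Let $\psi$ be a sparse formula on variables $V$. We represent the two values of each variable by two adjacent points, and each clause by the cube spanned by its satisfying values.

*The attributes.* Add two new elements $o,o'$ to $V$ to obtain $V^+$. For $v\in V$, let $B_v$ consist of $v$, the variables sharing a clause with $v$, and $o'$. Let $Z_v$ be the set of functions $z:V^+\to\{0,1\}$ that are constant outside $B_v$. Restriction identifies $Z_v$ with $\{0,1\}^{B_v\cup\{o\}}$.

We use an attribute $X_z$ for each function $z\in\bigcup_vZ_v$, and an attribute $T_v$ for each $v\in V$. A function lying in several sets $Z_v$ has just one attribute. Since $|B_v|\le12$, there are $O(|V|)$ attributes.

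For $a\in\{0,1\}$, define $z_{v,a}\in Z_v$ as follows:

- $z_{v,a}(v)=a$ and $z_{v,a}(o')=1$;
- if $u\ne v$ shares a clause with $v$, then $z_{v,a}(u)$ is the value of $v$ that satisfies that clause;
- $z_{v,a}$ is 0 outside $B_v$.

This function is not constant, because it differs at $o$ and $o'$. For $u\in V$, let $p(u,a)$ be the point with
$$X_z=z(u)\ \text{ for all }z,\qquad T_v=z_{v,a}(u)\ \text{ for all }v.$$
The points $p(u,0)$ and $p(u,1)$ differ only in $T_u$.

*The examples.* Identify a clause $C$ with its set of variables. For $u\in C$, let $a_u$ be the value of $u$ that satisfies $C$. Let $Q_C$ be the smallest cube containing the points $p(u,a_u)$ for $u\in C$. All these points have $T_v=a_v$ for every $v\in C$, so $Q_C$ fixes these values.

An attribute hidden in $Q_C$ is $T_v$, or $X_z$ with $z\in Z_v$, for some $v$ such that $B_v$ meets $C$. There are at most 33 such $v$. So the dimension of $Q_C$ is at most an absolute constant $s_0\ge1$.

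For each clause $C$, list the following examples:

1. the positive example $(Q_C,1)$;
2. the negative example $(\{x\},0)$, for each $x\in Q_C$ other than the points $p(u,a_u)$ with $u\in C$;
3. the negative example $(\{p(u,0),p(u,1)\},0)$, for each $u\in C$.

Each list has at most $\kappa=2^{s_0}+4$ entries. We draw examples uniformly from the concatenation of the lists.

*Any good hypothesis gives a good assignment.* Given any function $h$, put $\sigma_h(u)=h(p(u,1))$. Suppose that $h$ has no conflict on the list for $C$. By examples 1 and 2, $h(p(u,a_u))=1$ for some $u\in C$. By example 3, $h(p(u,1-a_u))=0$. So $\sigma_h(u)=a_u$, and $\sigma_h$ satisfies $C$.

Set $\epsilon_0=\gamma/(2\kappa)$. If $h$ has conflict probability at most $\epsilon_0$, then $\sigma_h$ violates at most a $\gamma/2$ fraction of the clauses.

*In case (a), the examples come from a $\Gamma$-formula.* Let $\sigma$ be an assignment as in (a). Let $\Phi_v$ consist of all rules $R(X_{z_1},\dots,X_{z_k})$ with $R\in\Gamma$ and $z_1,\dots,z_k\in Z_v$ such that
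$$(z_1(u),\dots,z_k(u))\in R\quad\text{for all }u\in V^+.$$
Thus $\Phi_v$ holds exactly when the map $z\mapsto X_z$ on $Z_v$ is a polymorphism. Let $\Phi'_v$ be $\Phi_v$ with $T_v$ substituted for $X_{z_{v,\sigma(v)}}$. Our target is
$$c_\sigma=\bigwedge_{v\in V}(\Phi_v\wedge\Phi'_v).$$

The point $p(u,\sigma(u))$ satisfies every $\Phi_v$, and it has $T_v=X_{z_{v,\sigma(v)}}$ for every $v$. It therefore satisfies $c_\sigma$. Since $\sigma$ satisfies $\psi$, the target has no conflict with example 1.

Now consider any model of $c_\sigma$ with $X_{\mathbf 0}=0$ and $X_{\mathbf 1}=1$. These two values are fixed in all our examples. The map $z\mapsto X_z$ on $Z_v$ is an idempotent polymorphism. So is the map obtained by replacing its value at the nonconstant argument $z_{v,\sigma(v)}$ by $T_v$. By (P), both maps are linear. Distinct linear maps on $Z_v$ differ on half of its elements, and hence on more than one. Therefore, for every $v$,
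$$z\mapsto X_z\text{ is linear on }Z_v,\qquad T_v=X_{z_{v,\sigma(v)}}.\tag{4}$$
The point $p(u,1-\sigma(u))$ violates the second condition for $v=u$. So the target has no conflict with example 3.

For example 2, let $x$ be a model of $c_\sigma$ in $Q_C$. For $u\in V\cup\{o'\}$, let $\lambda_u$ be the value at $x$ of $X_{1_u}$, where $1_u$ is the indicator function of $u$. The cube fixes $\lambda_u=0$ for $u\notin C$. It also fixes $X_{1_C}=1$, and $1_C\in Z_v$ for $v\in C$. So (4) gives $\sum_{u\in C}\lambda_u=1$, with arithmetic in $\mathbb F_2$.

Each $z\in Z_v$ equals $z(o)\mathbf 1+\sum_{u\in B_v}(z(u)+z(o))1_u$. Using (4), and that $z(u)=z(o)$ outside $B_v$, we obtain
$$X_z=z(o)+\sum_{u\in C}(z(u)+z(o))\lambda_u=\sum_{u\in C}\lambda_uz(u).\tag{5}$$

Either one or three of the $\lambda_u$ equal 1. If only $\lambda_u$ does, then (4) and (5) give $x=p(u,\sigma(u))$. Since $Q_C$ fixes $T_u=a_u$, this is the point $p(u,a_u)$. If three do, then for each $v\in C$,
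$$a_v=T_v=\sum_{u\in C}z_{v,\sigma(v)}(u)=\sigma(v)+a_v+a_v=\sigma(v).$$
Then $\sigma$ makes all three literals of $C$ true, contrary to (a). So the target has no conflict with example 2.

*The decision procedure.* Run the learner on these examples, stopping it if it exceeds its time bound. Accept if $\sigma_h$ violates less than a $\gamma$ fraction of the clauses. In case (a) we accept with probability at least $2/3$, and in case (b) we never accept. By (G), $\mathrm{NP}=\mathrm{RP}$. □

Two questions remain open. We do not know how fast the exponent must grow with $1/\epsilon$ in the second case of Theorem 4, and we do not know the classification for attributes with more than two values.

## Notes

Masking processes go back to Rubin (1976), and the two learning tasks are due to Michael (2010). Theorem 5 is essentially his result for monotone classes and conjunctions, based on the elimination algorithm of Valiant (1984). We include a proof only for completeness. The hardness results of Michael (2010) and [ILPE] concern proper learning. The notes of [ILPE] identify a gap in an earlier argument for read-once $k$-CNF and leave that class open. Its Theorem 7.18 learns $k$-CNF under the additional assumption that the masking is *revealing*. Theorem 12 needs no such assumption.

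The closest earlier work on fitting partial data is by Boros, Ibaraki and Makino (1999). They study whether a sample with missing bits has a consistent extension in a given class, and prove NP-hardness for several classes, including the class of all Boolean functions. Theorem 16 adds a constant error gap and the promise that the data come from a fixed PAC-learnable class. For complete examples, Applebaum, Barak and Xiao (2008) give obstacles to proving NP-hardness of improper learning. The difference here is that memorizing a partial sample does not fit it.

Goldman, Kwek and Scott (2003) and De Raedt (1997) study models in which the label is a function of the partial example. In our model it depends on the hidden values, and the learner must reconcile overlapping cubes in one function on complete worlds. Independent erasures are treated by Decatur and Gennaro (1995) and, for halfspaces, by Kou, Wang and Meka (arXiv:2612.39885).

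Classification by constraint language follows Schaefer (1978). Dalmau (1999) and ten Cate (arXiv:2609.08961) give classifications for learning from complete examples. Several of our tools are borrowed. The random shift follows Hochbaum and Maass (1985). The selection rule is modeled on the classical construction of a kernel in an acyclic directed graph. The conversion of a learner into a distinguisher follows Daniely and Vardi (2021), and the formulas $\Phi_v$ are the indicator problems of Jeavons, Cohen and Gyssens (1997). To our knowledge, the envelope algorithm, Lemma 10 and the classification in Theorem 4 are new.

## References

- [ILPE] *Inductive Learning from Partial Examples*. Chapter 7 of a book manuscript.
- B. Applebaum, B. Barak and D. Xiao (2008). On basing lower-bounds for learning on worst-case assumptions. *FOCS*.
- E. Boros, T. Ibaraki and K. Makino (1999). Logical analysis of binary data with missing bits. *Artificial Intelligence* 107.
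- B. ten Cate. Fitting and learning basis-restricted propositional formulas. arXiv:2609.08961.
- V. Dalmau (1999). A dichotomy theorem for learning quantified Boolean formulas. *Machine Learning* 35.
- A. Daniely and G. Vardi (2021). From local pseudorandom generators to hardness of learning. *COLT*.
- S. Decatur and R. Gennaro (1995). On learning from noisy and incomplete examples. *COLT*.
- L. De Raedt (1997). Logical settings for concept-learning. *Artificial Intelligence* 95.
- U. Feige (1998). A threshold of ln n for approximating set cover. *Journal of the ACM* 45.
- S. Goldman, S. Kwek and S. Scott (2003). Learning from examples with unspecified attribute values. *Information and Computation* 180.
- O. Goldreich (2000). Candidate one-way functions based on expander graphs. ECCC TR00-090.
- D. Hochbaum and W. Maass (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32.
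- P. Jeavons, D. Cohen and M. Gyssens (1997). Closure properties of constraints. *Journal of the ACM* 44.
- Y. Kou, Y. Wang and R. Meka. Learning with erasures. arXiv:2612.39885.
- L. Michael (2010). Partial observability and learnability. *Artificial Intelligence* 174.
- E. Post (1941). *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.
- D. Rubin (1976). Inference and missing data. *Biometrika* 63.
- T. Schaefer (1978). The complexity of satisfiability problems. *STOC*.
- L. Valiant (1984). A theory of the learnable. *Communications of the ACM* 27.
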